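# Memory Limits on Variance Reduction in Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-wise control variates remove the variance that a policy's own noise adds to a gradient estimate. Efficiency theory promises a further gain from the Markov property, which can be of the order of the horizon on-policy and exponential in it off-policy. In this work, we ask when that gain is available to an algorithm that reads $n$ trajectories one at a time and keeps a limited number of bits, as actor-critic methods do. We consider $D$-dimensional states and $\beta$-Hölder transition densities. We prove that, if $\beta<D/2$, no such algorithm improves on the best trajectory-wise control variate in local minimax risk unless its memory grows polynomially in $n$. This holds for biased algorithms too, and with the exact leading constant. The threshold is sharp: for $\beta\ge D/2$, the full gain is attainable with $n^{\varepsilon}$ bits for every $\varepsilon>0$. We further prove that, for $D/4<\beta<D/2$, the memory exponent required for the full gain is exactly $D/(2\beta)-1$.

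**Keywords:** Reinforcement Learning, Policy Gradient, Control Variate, Memory Lower Bound

## 1 Introduction

Policy gradient methods [1] rely on Monte Carlo estimates whose variance grows with the horizon. One remedy is to subtract a control variate (CV), which introduces no bias [2, 3]. Cheng, Yan and Boots [4] and Pankov [5] extended CVs from single actions to whole trajectories, and Huang and Jiang [6] added a term involving the gradient of the Q-function. With exact value functions, the resulting estimator is left with only the noise of the dynamics.

A second remedy is to bootstrap from a learned critic [7], which pools trajectories that pass through similar states. Huang and Jiang [6] and Kallus and Uehara [8] showed that trajectory-wise CVs are optimal when the dynamics may depend on the whole history, but that the bound for Markov dynamics is smaller. Kallus and Uehara attain the smaller bound when value functions and density ratios can be learned fast enough.

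This leaves the practical question unanswered. An actor-critic method carries a critic of limited size, and perhaps a replay buffer, from one trajectory to the next. Can any method of this kind beat a trajectory-wise CV, and how much must it remember to do so? The optimality theorem of [4] compares orderings in a variance decomposition, and the efficiency bounds of [6, 8] place no limit on storage.

In this paper, we study all one-pass algorithms with $M$ bits of memory, allowing unlimited computation and any bias. We show that, below smoothness $D/2$ and with subpolynomial memory, trajectory-wise CVs are exactly optimal. We then construct an estimator that attains the Markov bound, and we prove that its memory exponent cannot be improved. To our knowledge, these are the first memory lower bounds for variance reduction in policy gradients.

Our proofs build on several earlier ideas. Random-sign perturbations and the threshold $D/4$ come from nonparametric functional estimation [9, 10]. A threshold that moves under an information constraint was found for privacy in [11]. Memory lower bounds for other learning problems include [12, 13, 14], and our bound (8) is of the type used in [15] for Fisher information under communication constraints. The windows in Section 2.2 correspond to the family of estimators in [16]. The lower bounds of [17] concern optimization with an oracle that hides states and actions, whereas our algorithms see entire trajectories.

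## 2 Problem Setup and Background

We consider a Markov decision process with horizon $h\ge2$, states in $[0,1]^D$, and an arbitrary action space. The policy $\pi$ and the costs $C_t=c_t(S_t,A_t)$ are known. The dynamics $p=(p_1,\dots,p_h)$ is unknown:
$$S_1\sim p_1,\qquad A_t\sim\pi_t(\cdot|S_t),\qquad S_t\sim p_t(\cdot|S_{t-1},A_{t-1}).$$
We fix a direction in parameter space, so the score $N_t=\nabla\log\pi_t(A_t|S_t)$ is a scalar. A colon in a subscript denotes a sum. The policy gradient is
$$\psi(p)=\mathbb E_p[G],\qquad G=\textstyle\sum_t N_tC_{t:h}.$$
Our proofs use only that $G$ is a finite sum of products $\prod_t g_t(S_t,A_t)$. They therefore also cover off-policy values and gradients, with $\pi$ the known behavior policy.

Let $\|\cdot\|_{C^\beta}$ be the Hölder norm, and let $\|p\|_\beta=\max_t\sup_a\|p_t(\cdot|\cdot,a)\|_{C^\beta}$, taken jointly in the two states. We assume the following throughout.

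1. A reference dynamics $p^\circ$ is given, with $\|p^\circ\|_\beta<\infty$ and densities bounded away from zero.
2. For $g=1$ and for each factor $g=g_t$, we have $\int\|\pi_t(a|\cdot)g(\cdot,a)\|_{C^\beta}\,da<\infty$, and $\sup_s\mathbb E[|g|^q\mid S_t=s]<\infty$ for all $q$.

Gaussian and softmax policies with smooth parameterizations and uniformly smooth, bounded costs satisfy the second assumption. The true dynamics lies in $\mathcal B_r=\{p:\|p-p^\circ\|_\beta\le r\}$ for a small $r$. We write $P^\circ$ and $\mathbb E^\circ$ for the trajectory law and expectation under $p^\circ$. Constants $C$ never depend on $n$ or on the algorithm.

### 2.1 Trajectory-wise Control Variates

Let $\tau_{\le t}$ be the trajectory through $A_t$. Consider
$$G^{\rm traj}=G-\textstyle\sum_t\big(\mathbb E^\circ[G|\tau_{\le t}]-\mathbb E^\circ[G|\tau_{\le t-1},S_t]\big).\tag{1}$$
Each subtracted term is centered over $A_t$, so (1) is unbiased for every $p$. With $q_t$ the Q-function of $p^\circ$, the term is the centered version of $N_{1:t}q_t+\nabla q_t$. Thus (1) is the estimator of [6], and omitting $\nabla q_t$ gives the TrajCV of [4].

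### 2.2 Two Bounds on the Variance

Let $H_t^k$ consist of the last $k$ state-action pairs before time $t$, or all of them if there are fewer. Define
$$\Sigma_k=\textstyle\sum_t\mathbb E^\circ\big(\mathbb E^\circ[G|H_t^k,S_t]-\mathbb E^\circ[G|H_t^k]\big)^2.$$
Then $\Sigma_h$ is the variance of (1) under $p^\circ$, and $\Sigma_1$ is the Markov efficiency bound of [8].

Let $\mathcal T_k\subset L^2(P^\circ)$ be the space of sums $\sum_t\gamma_t(H_t^k,S_t)$ with $\mathbb E^\circ[\gamma_t|H_t^k]=0$. The summands are martingale differences, so $\Sigma_k$ is the squared norm of the projection of $G$ onto $\mathcal T_k$:
$$\Sigma_k=\sup_{0\ne\gamma\in\mathcal T_k}\frac{(\mathbb E^\circ[G\gamma])^2}{\mathbb E^\circ[\gamma^2]}.\tag{2}$$
In particular, $\Sigma_1\le\Sigma_2\le\dots\le\Sigma_h$.

The gaps can be large. Suppose that $p^\circ$ draws states uniformly, the policy ignores the state, and $C_t=c(S_t)$ has mean zero and variance one.

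- On-policy, $\Sigma_k=\mathbb E[N_1^2]\sum_t\min(k,t-1)$ for a stationary policy. Hence $\Sigma_h/\Sigma_1=h/2$.
- For the off-policy value of the final cost, $\Sigma_k=\chi^{\min(k,h-1)}$, where $\chi$ is the second moment of the action probability ratio. Hence $\Sigma_h/\Sigma_1=\chi^{h-2}$.

### 2.3 Estimators with Limited Memory

An *$M$-bit estimator* reads independent trajectories $\tau_1,\dots,\tau_n$ and updates a state
$$m_i=F_i(m_{i-1},\tau_i,U)\in\{0,1\}^M.$$
It outputs $\widehat\psi=F(m_n,U)$. The random seed $U$ is free, and the measurable maps $F_i,F$ are arbitrary. They may contain $p^\circ$, a simulator, or a pretrained network. Only what is retained from the data counts as memory.

The local minimax constant with $n^\mu$ bits is
$$R(\beta,\mu)=\lim_{r\to0}\ \lim_{n\to\infty}\ \inf_{\widehat\psi:\,M\le n^\mu}\ \sup_{p\in\mathcal B_r}\ n\,\mathbb E_p(\widehat\psi-\psi(p))^2 .$$
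Every claim about $R$ holds with either $\liminf$ or $\limsup$ as the inner limit.

## 3 Why Memory Decides the Variance

Set
$$\kappa=\frac\beta D,\qquad \mu_0=\frac14\Big(\frac{1-2\kappa}{5}\Big)^h,\qquad \mu^\star=\frac1{2\kappa}-1 .$$

**Theorem 1 (Trajectory-wise CVs are optimal).** *If $\beta<D/2$ and $0<\mu\le\mu_0$, then $R(\beta,\mu)=\Sigma_h$. The average of (1) attains this value with $O(\log n)$ bits.*

The lower bound covers every critic architecture, trace parameter, replay scheme, and data-driven tuning rule that fits in the memory budget. In the off-policy example above, all such methods suffer variance exponential in the horizon.

**Theorem 2 (Enough memory gives the Markov bound).** *If $\beta>D/4$ and $\mu>\max(0,\mu^\star)$, then $R(\beta,\mu)=\Sigma_1$.*

**Theorem 3 (The exponent is sharp).** *If $D/4<\beta<D/2$ and $0<\mu<\mu^\star$, then $R(\beta,\mu)\ge\Sigma_2$.*

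As $\mu\to0$, the risk therefore takes just two values: $\Sigma_h$ for $\beta<D/2$, and $\Sigma_1$ for $\beta\ge D/2$. For $D/4<\beta<D/2$, the same problem has constant $\Sigma_h$ with little memory and $\Sigma_1$ with enough. Whenever $\Sigma_2>\Sigma_1$, the smallest sufficient memory exponent is $\mu^\star$. The proofs are in Appendix A.

## 4 The Memory Cost of the Markov Property

### 4.1 A Toy Problem

Let $S$ be uniform on $K$ cells, each carrying an unknown sign $\omega(S)$. Given $S$, two independent signs $X$ and $Y$ have means $\delta\omega(S)$ and $(\alpha/\delta)\omega(S)$, where $\alpha\ll\delta\ll1$. We want to estimate $\alpha=\mathbb E[XY]$.

The plain estimate $XY$ has variance about one. Knowing $\omega$ and $\delta$, we could use $\delta\omega(S)Y$, with variance about $\delta^2$. Knowing only $M$ of the signs, we could use only their cells, with variance about $\delta^2K/M$.

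This suggests that conditional independence is useless when $M\ll\delta^2K$. Hölder smoothness permits $\delta\approx K^{-\kappa}$, and then $\delta^2K$ is unbounded exactly when $\kappa<1/2$. We now turn this heuristic into a construction for entire trajectories.

### 4.2 Design of the Hard Dynamics

Fix $k$. Call a function *elementary* if it has the form
$$e(S_b)\prod_{t=b'}^{b}\frac{f_t(S_{t-1},A_{t-1})}{p_t^\circ(S_t|S_{t-1},A_{t-1})},\qquad b'=\max(1,b-k+1).$$
Here $e$ is a polynomial with $\int e=0$, and $f_1$ is constant. Every other $f_t$ is a polynomial in the state times a bounded function of the action.

Elementary functions span a dense subspace of $\mathcal T_k$. Indeed, the law of $(H_b^k,S_b)$ is equivalent, with bounded densities, to the product of the measures $ds\,\pi_t(da|s)$ and $ds_b$. Multiplication by $\prod_tp_t^\circ$ turns the centering condition into a zero integral over $s_b$, and tensor products are dense in the resulting space.

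Fix a finite sum $\gamma=\sum_j\gamma^j$ of elementary functions. We call each $j$ a *channel* and omit the index $j$ on $b',b,e,f_t$. Fix a smooth $\varphi$ supported inside the unit cube, with $|\varphi|\le1$, $\int\varphi=0$, and $\varphi^2=1$ outside a set of measure $\epsilon$.

At each time $t<h$, choose an amplitude $\delta_t$ and a grid of $K_t$ equal cubes. Let $\varphi_t$ place a rescaled copy of $\varphi$ in every cube. For $b'\le t<b$, channel $j$ receives a vector $\omega_t^j$ of independent uniform signs, one per cube. Let $\sigma_t^j$ be the sign of the cube containing $S_t$, and set $\sigma^j_{b'-1}=\sigma^j_b=1$. Define
$$x_t^j=\frac{\varphi_{t-1}(S_{t-1})\,f_t\,\varphi_t(S_t)}{p_t^\circ},\qquad
\lambda_t^j=\begin{cases}\delta_t,&b'\le t<b,\\ \alpha/(\delta_{b'}\cdots\delta_{b-1}),&t=b.\end{cases}$$
In $x_t^j$, we read $\varphi_{b'-1}$ as $1$ and $\varphi_b$ as $e$. The hard dynamics is
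$$p_t^{\omega,\alpha}=p_t^\circ\Big(1+\sum_{j:\,b'\le t\le b}\lambda_t^j\,\sigma_{t-1}^j\sigma_t^j\,x_t^j\Big).\tag{3}$$

**Lemma 1.** *Suppose that $|\lambda_t^j|\max(K_{t-1},K_t)^\kappa\to0$ for all $j,t$, with $K_0=K_h=1$. Then (3) is eventually a Markov dynamics in $\mathcal B_r$. Its trajectory law averaged over $\omega$, denoted $\bar P_\alpha$, satisfies*
$$\frac{d\bar P_\alpha}{dP^\circ}=1+\alpha\tilde\gamma+O(\alpha^2),\qquad\tilde\gamma=\sum_j\prod_{t=b'}^bx_t^j,\qquad\|\tilde\gamma-\gamma\|_{L^2(P^\circ)}\le C\sqrt\epsilon .\tag{4}$$
*This density is a polynomial in $\alpha$ with uniformly bounded coefficients.*

*Proof.* Each perturbation integrates to zero over the next state. Its Hölder norm is at most $C|\lambda_t^j|\max(K_{t-1},K_t)^\kappa$, because the bumps vanish near the cell boundaries.

Expand the product over $t$ of the parentheses in (3). The sign $\sigma_t^j$ occurs only in the terms of channel $j$ at times $t$ and $t+1$. A monomial therefore survives averaging only if, for each channel, it contains all of that channel's terms or none. A complete channel contributes $\alpha\prod_tx_t^j=\alpha\gamma^j\prod_{b'\le t<b}\varphi_t(S_t)^2$. ∎

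The signs thus carry information about the past in the fine position of the state. Every $p^{\omega,\alpha}$ is Markov, but their average depends on the history.

### 4.3 What a Small Memory Can Extract

A *sign model* consists of a uniform $\omega\in\{\pm1\}^K$ and an observation $W$ with conditional law
$$\big(1+\omega(c(W))\,u(W)\big)\,Q(dW).$$
Here $c(W)\in\{1,\dots,K\}$ is a cell, $|u|\le\delta\le1/2$, and $Q(c(W)=c)\le C/K$ for every $c$.

This is a probability law for every $\omega$, so $u$ integrates to zero on each cell. Hence $c(W)$ is independent of $\omega$. Given independent observations $W_i$, the signs remain independent, with means
$$\bar\omega(c)=\tanh\Big(\sum_{i:\,c(W_i)=c}\operatorname{artanh}u(W_i)\Big).\tag{5}$$

**Lemma 2.** *Let $K\le n$, and let $m$ be an $M$-bit function of at most $n$ observations from a sign model. Then*
$$\mathbb E\,|\mathbb E[\omega|m]|^2\le CM\delta^2(n/K)\log n .$$

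The next lemma is the main tool for Theorem 1. It remains useful even when the data suffice to learn every sign.

**Lemma 3.** *Under $P^0_\omega$, let $X=(W,Y)$, where $W$ follows a sign model and the law of $Y$ given $W$ does not depend on $\omega$. Let $y=y(X)$ satisfy $|y|\le1$ and $\mathbb E^0[y|W]=0$. Put*
$$\zeta=\big(\omega(c(W))-u(W)\big)\,y .$$
*Feed an $M$-bit estimator $n$ independent samples from a law $P_\omega$ with $|dP_\omega/dP_\omega^0-1|\le\eta$. If $1\le B\le K\le n$ and $\eta B\le1/4$, then*
$$\mathbb E\Big(\mathbb E\Big[\sum_{i=1}^n(\zeta_i-\mathbb E_\omega\zeta)\,\Big|\,m_n,\omega\Big]\Big)^2\le Cn\Big(\frac{M\log n}{B}+\frac{\delta^2B}{K}+\eta^2B^3\Big).$$

### 4.4 Design of an Efficient Estimator

By linearity, take $G=\prod_tg_t$. Let $T_tf(s)=\mathbb E[g_tf(S_{t+1})|S_t=s]$, with $T_0f=\mathbb Ef(S_1)$ and $T_h1(s)=\mathbb E[g_h|S_h=s]$. Then $\psi=T_0T_1\cdots T_h1$.

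Here and in Appendix A.4, the subscript $l$ denotes a level. Level $l$ divides the cube into $K_l=2^{Dl}$ cells, and $\delta_l=K_l^{-\kappa}$. Let $\Pi_l$ project onto piecewise polynomials of degree at most $\beta$. The projection is in $L^2$ of the unknown state law at the relevant time. With $\Pi_{-1}=0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$, define
$$\psi_L=T_0\Pi_LT_1\cdots\Pi_LT_h1=\sum_{l_1,\dots,l_h\le L}T_0\Delta_{l_1}T_1\cdots\Delta_{l_h}T_h1.\tag{6}$$

The estimator has three parts.

1. It estimates $\psi_{L_0}$ at a coarse level $L_0$ by least-squares value iteration.
2. It estimates each finer term of (6) by backward regressions on a random subset of cells, redrawn in every round. This follows the multilevel principle [18].
3. It subtracts the action CV
$$\textstyle\sum_t\big(\mathbb E^\circ[G|S_t,A_t]-\mathbb E^\circ[G|S_t]\big).\tag{7}$$

The fine terms are small enough to offset the variance caused by subsampling. The reference $p^\circ$ is needed only for (7).

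## 5 Discussion

The results give an exact sense in which trajectory-wise CVs are optimal, and they identify memory as the resource needed to improve on them. Below smoothness $D/2$, a uniform improvement requires storage that grows polynomially with the data.

The statements are asymptotic in $n$ for a fixed policy and horizon. They require transition densities bounded away from zero, so they exclude deterministic dynamics. The exponent $\mu_0$ is small and has not been optimized. For $\mu_0<\mu<\mu^\star$ and $D/4<\beta<D/2$, we have shown only that the risk lies between $\Sigma_2$ and $\Sigma_h$. We also do not settle the boundary $\mu=\mu^\star$, or large memory when $\beta\le D/4$.

## References

[1] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

[2] E. Greensmith, P. Bartlett, J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR*, 2004.

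[3] G. Tucker et al. The mirage of action-dependent baselines in reinforcement learning. *ICML*, 2018.

[4] C.-A. Cheng, X. Yan, B. Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. arXiv:1908.03263, 2019.

[5] S. Pankov. Reward-estimation variance elimination in sequential decision processes. arXiv:1811.06225, 2018.

[6] J. Huang, N. Jiang. From importance sampling to doubly robust policy gradient. *ICML*, 2020.

[7] J. Schulman et al. High-dimensional continuous control using generalized advantage estimation. *ICLR*, 2016.

[8] N. Kallus, M. Uehara. Statistically efficient off-policy policy gradients. *ICML*, 2020.

[9] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.

[10] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

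[11] C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Annals of Statistics*, 2023.

[12] J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[13] R. Raz. Fast learning requires good memory. *FOCS*, 2016.

[14] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[15] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[16] C. Yuan, Y. Chandak, S. Giguere, P. Thomas, S. Niekum. SOPE: spectrum of off-policy estimators. *NeurIPS*, 2021.

[17] G. Paczolay et al. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

[18] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

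[19] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[20] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.

## Appendix A: Missing Proofs

Our lower bounds concern Bayes risk and hold uniformly over algorithms. We may therefore fix the seed $U$.

### A.1 Proofs of Lemmas 2 and 3

Call a random vector $\xi$ *$v$-sub-Gaussian* if $\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{v|\theta|^2/2}$ for all $\theta$. For any event $F$, Jensen's inequality then gives $|\mathbb E[\xi|F]|^2\le2v\log(1/P(F))$. Consequently, if $m$ takes at most $2^M$ values,
$$\mathbb E\,|\mathbb E[\xi|m]|^2\le2vM.\tag{8}$$

**Proof of Lemma 2.** Condition on the cells of all observations, and let $n_c$ be the count in cell $c$. The variables $\bar\omega(c)$ in (5) are then independent and centered.

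Given $\omega(c)$, the sum in (5) has independent terms of size $O(\delta)$ and mean $O(\delta^2)$. If $n_c\delta^2\le1$, Hoeffding's inequality and $|\tanh x|\le|x|$ show that $\bar\omega(c)$ is $Cn_c\delta^2$-sub-Gaussian. Otherwise the same conclusion follows from $|\bar\omega(c)|\le1$.

Since $\mathbb E[\omega|m]=\mathbb E[\bar\omega|m]$, Jensen's inequality and (8) give the bound $CM\delta^2\,\mathbb E\max_cn_c$. Binomial tail bounds give $\mathbb E\max_cn_c\le C(n/K)\log n$. ∎

**Proof of Lemma 3.** The proof has three steps.

*1. Reduction to one block.* Divide the stream into at most $2n/B$ blocks of at most $B$ samples. By Jensen's inequality, we may reveal the memory at every block boundary.

Given $\omega$, the conditional mean of a block's centered sum depends only on the initial and final states $m,m'$ of that block. These conditional means are martingale differences, so their second moments add. It suffices to bound each second moment by $C(M\log n+\delta^2B^2/K+\eta^2B^4)$.

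Given $(\omega,m)$, the block's likelihood ratio between $P_\omega$ and $P^0_\omega$ lies in $[1/2,2]$ and equals $1+O(\eta B)$. The block sum is $O(B)$, and $\mathbb E_\omega\zeta=O(\eta)$. Passing to $P^0_\omega$ and dropping the centering thus changes the conditional mean by $O(\eta B^2)$. It changes the law of $m'$ by a bounded factor. We now work under $P^0_\omega$.

*2. A quadratic form.* Reveal also $\mathbf W=(W_i)$ for the block. For a fixed initial state $m$, put
$$z=\mathbb E^0[(y_i)_i\,|\,\mathbf W,m'],\qquad\Gamma_m=\mathbb E^0[zz^\top|\mathbf W].$$
Neither depends on $\omega$. Given $\mathbf W$, the $y_i$ are independent, centered, and bounded by one. Hence $0\preceq\Gamma_m\preceq I$, and (8) gives $\operatorname{tr}\Gamma_m\le2M$.

Let $\xi_i=\omega(c(W_i))-u(W_i)$. The conditional mean of the block sum is $\xi^\top z$. However $m$ depends on $\omega$, its second moment is at most $\mathbb E\max_m\xi^\top\Gamma_m\xi$.

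*3. Bounding the maximum.* Let $E$ be the incidence matrix of samples and cells, and let $\bar\omega$ be (5) for this block. Write $\xi=E(\omega-\bar\omega)+\xi'$. By (5), $|\xi'_i|$ is at most $2\delta$ times the number of other samples in the cell of $W_i$. Since $B\le K$,
$$\mathbb E|\xi'|^2\le C\delta^2B^2/K .$$

Let $\nu=\|E\|^2$ be the largest cell count. Then $\mathbb E\nu\le C\log n$. The matrix $H_m=E^\top\Gamma_mE$ has norm at most $\nu$ and trace at most $2\nu M$.

Given $\mathbf W$, the vector $x=\omega-\bar\omega$ is $1$-sub-Gaussian. Writing $e^{|w|^2/2}$ as the Gaussian average of $e^{\langle g,w\rangle}$ gives
$$\mathbb E\big[e^{x^\top H_mx/(4\nu)}\,\big|\,\mathbf W\big]\le\det\big(I-H_m/(2\nu)\big)^{-1/2}\le e^M .$$
Summing over the $2^M$ states and taking logarithms gives $\mathbb E[\max_mx^\top H_mx|\mathbf W]\le8\nu M$. Finally, $\xi^\top\Gamma_m\xi\le2x^\top H_mx+2|\xi'|^2$. ∎

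### A.2 Proof of Theorem 1

**Upper bound.** On $\mathcal B_r$, the trajectory density relative to $P^\circ$ is $1+O(r)$. The unbiased estimate (1) therefore has variance at most $(1+Cr)\Sigma_h$. Clipping its values at a power of $n$ and rounding the running sum to $O(\log n)$ bits changes the mean squared error by $o(1/n)$.

**Lower bound.** Take $k=h$ in Section 4.2, so every channel has $b'=1$. We may assume $M=\lfloor n^{\mu_0}\rfloor$.

*1. Reduction to Fisher information.* Fix $\Lambda>0$. Independently of $\omega$, give $\alpha$ a density proportional to $\cos^2(\pi\alpha\sqrt n/(2\Lambda))$ on $|\alpha|\le\Lambda/\sqrt n$. Let $I(\omega,\alpha)$ be the Fisher information about $\alpha$ in $m_n$, given $\omega$. The van Trees inequality [19], obtained by integration by parts in $\alpha$ and Cauchy–Schwarz, states that
$$\mathbb E\big(\widehat\psi-\psi(p^{\omega,\alpha})\big)^2\ge\frac{\big(\mathbb E\,\partial_\alpha\psi(p^{\omega,\alpha})\big)^2}{\mathbb EI+\pi^2n/\Lambda^2}.\tag{9}$$
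By (4), $\mathbb E\,\partial_\alpha\psi=\mathbb E^\circ[G\tilde\gamma]+o(1)$. We will show that, uniformly in $\alpha$,
$$\mathbb E_\omega I\le n\big(\mathbb E^\circ[\tilde\gamma^2]+o(1)\big).\tag{10}$$
Letting $n\to\infty$, $\Lambda\to\infty$, and $\epsilon\to0$, and then using (2), proves the theorem.

*2. Choice of scales.* Let $\varrho=5/(1-2\kappa)$, and take
$$K_t\asymp n^{\mu_0\varrho^t},\qquad\delta_t=K_t^{-\kappa}/\log n,\qquad\bar\delta_t=\delta_1\cdots\delta_t .$$
Set $\bar\delta_0=1$ and $\delta_h=0$. Since $\sum_{1\le i<t}\varrho^i\le\frac54\varrho^{t-1}$, the following quantities tend to zero at a polynomial rate for every $t<h$:
$$\frac{\delta_t}{\bar\delta_{t-1}},\qquad\frac{M}{K_t\delta_t^2\bar\delta_{t-1}^4}.\tag{11}$$
Also, $K_t$ and $1/\bar\delta_{h-1}$ are $O(n^{1/20})$, so Lemma 1 applies. The trajectory laws at $\alpha$ and at $0$ have density ratio within $\eta=O(n^{-9/20})$ of one.

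*3. Decomposition of the score.* Fix a channel and omit its index. Let $W=\tau_{\le b-1}$, and let $Y$ be the rest of the trajectory. Write $\mathbb E^0$ for expectation at $\alpha=0$ given all signs, and define
$$y=x_b-\mathbb E^0[x_b|W]=x_b+O(\delta_b).$$
At $\alpha=0$, neither $y$ nor the law of $Y$ given $W$ depends on this channel's signs.

By (3) and (11), the channel contributes $\sigma_{b-1}y/\bar\delta_{b-1}+o(1)$ to the score in $\alpha$. All $o(1)$ terms in this step are uniform. Telescoping gives
$$\frac{\sigma_{b-1}y}{\bar\delta_{b-1}}=x_1\cdots x_{b-1}y+\sum_{t=1}^{b-1}\frac{(\sigma_t-\delta_t\sigma_{t-1}x_t)\,x_{t+1}\cdots x_{b-1}y}{\bar\delta_t}.\tag{12}$$

Fix $t<b$ and condition on all sign vectors except this channel's $\omega_t$. At $\alpha=0$, the density of $W$ depends on $\omega_t$ only through a factor
$$\big(1+O(\delta_t)+\sigma_t\,\delta_t\sigma_{t-1}x_t\big)\big(1+O(\delta_{t+1})+\sigma_t\,O(\delta_{t+1})\big),$$
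where the $O$ terms do not involve $\omega_t$. Hence $W$ follows a sign model with $K_t$ cells and
$$u=\delta_t\sigma_{t-1}x_t+O(\delta_t^2+\delta_{t+1}).$$
By (11), the error term is $o(\bar\delta_t)$. The $t$-th summand of (12) is therefore $\zeta^{j,t}/\bar\delta_t+o(1)$, where
$$\zeta^{j,t}=(\sigma_t-u)\,x_{t+1}\cdots x_{b-1}y .$$
Up to a constant factor, this has the form required by Lemma 3. Summing over channels, the score of one trajectory equals
$$\tilde\gamma+\sum_{j,t}\zeta^{j,t}/\bar\delta_t+o(1).\tag{13}$$

*4. Information retained in memory.* The score of $m_n$ is the conditional mean of the total score given $(m_n,\omega)$. The score is centered, so we may center each term of (13) and use the triangle inequality in $L^2$.

The first and last terms together contribute at most $\sqrt n(\|\tilde\gamma\|_{L^2(P^\circ)}+o(1))$. For $\zeta^{j,t}$, apply Lemma 3 with $B=\lceil\sqrt{MK_t}/\delta_t\rceil$, which is at most $K_t$ by (11). Its squared contribution is at most
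$$Cn\Big[\log n\Big(\frac{M}{K_t\delta_t^2\bar\delta_{t-1}^4}\Big)^{1/2}+\frac{\eta^2K_t^3}{\bar\delta_t^2}\Big]=o(n).$$
There are finitely many such terms, so (10) follows. ∎

### A.3 Proof of Theorem 3

Take $k=2$ in Section 4.2, so each channel has at most one sign vector $\omega^j$. Keep the same prior on $\alpha$. Use the following scales at all times:
$$\delta=n^{-1/4},\qquad K\asymp n^{\vartheta},\qquad\frac{1+\mu}2<\vartheta<\frac1{4\kappa}<1 .$$
Such a $\vartheta$ exists because $\mu<\mu^\star$. Every $\lambda_t^j$ is $O(\delta)$, and Lemma 1 applies.

*1. The algorithm cannot detect the signs.* Fix $\alpha$. Let $\bar m_i$ be the memory state when the algorithm is fed independent trajectories from $\bar P_\alpha$. The chain rule and data processing give
$$\mathrm{KL}(m_i\|\bar m_i)\le\mathrm{KL}(m_{i-1}\|\bar m_{i-1})+\mathbb E\,\chi^2\big(\mathrm{Law}(\tau_i|m_{i-1})\,\|\,\bar P_\alpha\big).$$

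Expand the difference of the last two densities, relative to $P^\circ$, as in Lemma 1. Each remaining monomial has coefficient $O(\delta)$ and contains the sign of some channel exactly once. Let $\omega^{-j}$ denote the signs of the other channels. Each cell has $P^\circ$-probability $O(1/K)$, so Jensen's inequality bounds the expected $\chi^2$ term by
$$\frac{C\delta^2}{K}\max_j\mathbb E\,\big|\mathbb E[\omega^j|m_{i-1},\omega^{-j}]\big|^2 .$$

Given $\omega^{-j}$, the whole trajectory follows a sign model with amplitude $O(\delta)$. Lemma 2 and $n\delta^4=1$ yield
$$\mathrm{KL}(m_n\|\bar m_n)\le CMn\log n/K^2\to0 .$$
By Pinsker's inequality, the total variation distance tends to zero, uniformly in $\alpha$.

*2. Reduction to the averaged model.* Let $\bar\psi(\alpha)=\mathbb E_{\bar P_\alpha}G$. Flipping one sign changes $\psi(p^{\omega,\alpha})$ by $O(\delta/K)$. By the Efron–Stein inequality, its variance over $\omega$ is $O(\delta^2/K)=o(1/n)$. We may therefore replace the target by $\bar\psi(\alpha)$.

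The values of $\bar\psi(\alpha)$ lie in an interval of length $O(n^{-1/2})$. Clipping the estimator to this interval cannot increase its error, and it makes $n(\widehat\psi-\bar\psi)^2$ bounded. By step 1, we may then replace $m_n$ by $\bar m_n$ at a cost of $o(1)$.

By (4), the family $\bar P_\alpha^{\otimes n}$ has Fisher information $n(\mathbb E^\circ[\tilde\gamma^2]+o(1))$, and $\bar\psi'(\alpha)=\mathbb E^\circ[G\tilde\gamma]+o(1)$. Applying (9) and taking the same limits as before gives $R\ge\Sigma_2$. ∎

### A.4 Proof of Theorem 2

For the lower bound, take $k=1$ in Section 4.2. There are no signs, and (9) with the information of the full sample gives $R\ge\Sigma_1$.

For the upper bound, decrease $\beta$ if necessary so that $1/4<\kappa<1/2$ and still $\mu>\mu^\star$. Norms and inner products without subscripts refer to $L^2$ of the relevant state law. The symbol $\lesssim$ hides constants and powers of $\log n$, uniformly on $\mathcal B_r$.

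*1. Approximation.* The state densities are uniformly $C^\beta$ and bounded above and below. Relative to them, each $T_t$ has a uniformly $C^\beta$ kernel. Thus $T_t$ and its adjoint map $L^2$ boundedly into $C^\beta$. Taylor's theorem gives
$$\|(I-\Pi_l)F\|_\infty\le C\delta_l\|F\|_{C^\beta}.$$
Removing the projections from (6) one at a time produces terms $\langle(I-\Pi_L)w,(I-\Pi_L)v\rangle$ with $w,v$ bounded in $C^\beta$. Hence $|\psi_L-\psi|\le C\delta_L^2$.

Fix $\mu'\in(\mu^\star,\mu)$ and put $M'=n^{\mu'}$. Choose a small $\varepsilon>0$ and then a smaller $c>0$. Take levels $L_0,L_1$ with $K_{L_0}\asymp n^\varepsilon$ and $K_{L_1}^{4\kappa}\asymp n^{1+c/2}$. Then $|\psi_{L_1}-\psi|=o(n^{-1/2})$.

*2. The coarse term.* Let $\phi$ be a Lebesgue-orthonormal basis at level $L_0$. Then $\psi_{L_0}$ is a product of $\mathbb E\phi(S_1)$, $\mathbb E[g_h\phi(S_h)]$, the matrices $\mathbb E[g_t\phi(S_t)\phi(S_{t+1})^\top]$, and the inverses of the well-conditioned matrices $\mathbb E[\phi(S_t)\phi(S_t)^\top]$. Replace all these expectations by sample means, using $O(n^{2\varepsilon}\log n)$ bits.

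By the moment assumption, all sample means have error at most $n^{-2/5+O(\varepsilon)}$ with probability $1-O(n^{-2})$. The quadratic Taylor remainder is then $o(n^{-1/2})$. The linear term is the sample mean of
$$v_1(S_1)-\psi_{L_0}+\sum_tw_t(S_t)\big(g_tv_{t+1}(S_{t+1})-v_t(S_t)\big),\tag{14}$$
where $v_{h+1}=w_1=1$, $v_t=\Pi_{L_0}T_tv_{t+1}$, and $w_{t+1}=\Pi_{L_0}T_t^*w_t$.

By step 1, these functions converge uniformly to their unprojected versions. By the Markov property, (14) converges in $L^2$ to
$$\sum_t\big(\mathbb E[G|H_t^1,S_t]-\mathbb E[G|H_t^1]\big)+\sum_t\big(\mathbb E[G|S_t,A_t]-\mathbb E[G|S_t]\big).$$
This expression is linear in $G$, so it also applies to sums of products. Its conditional expectations differ from those under $p^\circ$ by $O(r)$ in $L^2$. Subtracting the mean-zero CV (7) leaves variance $\Sigma_1+O(r)+o(1)$.

It remains to estimate each of the $O(\log^hn)$ terms of (6) with $L_0<\max_tl_t\le L_1$ with mean squared error $\lesssim n^{-1-c}$. We first allow infinite series and exact arithmetic, and we remove these idealizations in step 6.

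*3. Unbiased regression in one cell.* On a cell $Q$, let $\phi$ be a basis, orthonormal for the uniform law, of the polynomials on $Q$ or of the piecewise polynomials on its children. Choose a constant $\lambda>0$ with $\lambda|\phi|^2\le1$. From independent visits to $Q$, with features $\phi_i$ and a response $Y_0$, form the randomized Neumann series (cf. [20])
$$\lambda\sum_{j\ge0}(I-\lambda\phi_1\phi_1^\top)\cdots(I-\lambda\phi_j\phi_j^\top)\,\phi_0Y_0.\tag{15}$$

We have $\mathbb E(I-\lambda\phi\phi^\top)^2\preceq I-\lambda\mathbb E[\phi\phi^\top]$, and the last matrix $\mathbb E[\phi\phi^\top]$ is uniformly positive definite. So the series converges geometrically in $L^2$. Its mean is the population regression coefficient, and its second moment is at most $C\,\mathbb EY_0^2$.

*4. One backward step.* Fix a level $l$, a budget $B\ge n^cK_l$, and a function $f$. Put $F=T_tf$ and
$$\eta_l=(1+K_l/M')(\delta_l^2+K_l/B).$$
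We construct a random function $f'$ such that, for all $w$ with $\|w\|_{C^\beta}\le1$,
$$\mathbb Ef'=\Delta_lF,\qquad\mathbb E\|f'\|^2\lesssim\eta_l\|f\|^2,\qquad\mathbb E\langle w,f'\rangle^2\lesssim\delta_l^2\|\Delta_lF\|^2+\frac{\eta_l}B\|f\|^2.\tag{16}$$

Select each cell $Q$ of level $l-1$ independently with probability $q=\min(1,M'/K_l)$. In a selected cell, average $\lceil B/(K_l\log^3n)\rceil$ copies of (15) to obtain two independent unbiased estimates:

- $\widehat F=\Pi_lF+E_1$, using the response $g_tf(S_{t+1})$;
- $\widehat\Pi=\Pi_{l-1}+E_2$, an operator on the level-$l$ space, using its basis functions as responses.

Let $\|\cdot\|_Q$ be the norm for the conditional law on $Q$, and put $\nu=K_l/B$. Bounded transition densities give $\mathbb E\|E_1\|_Q^2\lesssim\nu\|f\|^2$ and $\mathbb E\|E_2\|^2\lesssim\nu$.

Let $H$ be $\widehat F$ minus its Lebesgue projection onto the polynomials on $Q$. Then $\mathbb E\|H\|_Q^2\lesssim(\delta_l^2+\nu)\|f\|^2$. On selected cells, set
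$$f'=q^{-1}(I-\widehat\Pi)H=q^{-1}\big(\Delta_lF+(I-\Pi_{l-1})E_1-E_2H\big),$$
and set $f'=0$ elsewhere. For $l=0$, simply take $f'=\widehat F$. The first two claims in (16) follow.

For the third claim, use $\|(I-\Pi_{l-1})w\|_Q\le C\delta_l$ and the fact that each cell has probability $O(1/K_l)$. The term $\Delta_lF$ contributes a second moment of at most
$$C\big(1+1/(qK_l)\big)\delta_l^2\|\Delta_lF\|^2,$$
and $qK_l\ge1$. The two error terms are centered and independent across cells. They contribute
$$\lesssim\frac{\nu(\delta_l^2+\nu)}{qK_l}\|f\|^2\le\frac{\eta_l}{B}\|f\|^2 .$$

*5. One term of (6).* Let $L=l_j$ be its largest level, and take $B=\lceil K_L^{4\kappa}n^{-c}\rceil=O(n^{1-c/2})$. Up to constants,
$$\frac{K_L}B\le n^{c-\varepsilon(4\kappa-1)},\qquad\delta_L^2\le n^{-2\kappa\varepsilon},\qquad\frac{K_L\delta_L^2}{M'}+\frac{K_L^2}{BM'}\le n^{(1+c/2)\mu^\star+c-\mu'}.$$
For small $c$ and large $n$, it follows that $B\ge n^cK_L$, $\eta_L\le n^{-c}$, and $\eta_l\le C$ for all $l\le L$.

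One round starts from $f_{h+1}=1$ and applies step 4 for $t=h,\dots,1$, each time on fresh trajectories. It returns the mean $Z$ of $f_1(S_1)$ over $B$ further trajectories. By (16), $Z$ is unbiased for the chosen term.

Put $b_t=\mathbb E\|f_t\|^2$ and $e_t=\sup_{\|w\|_{C^\beta}\le1}\mathbb E\langle w,f_t\rangle^2$. By (16), $b_t\lesssim1$ for all $t$, and $b_t\lesssim\eta_L$ for $t\le j$. Since $\|\Delta_LT_jf\|\le C\delta_L\|f\|$,
$$e_j\lesssim\delta_L^4+\eta_L/B .$$
For $t<j$, the Hölder kernel gives $\mathbb E\|T_tf_{t+1}\|^2\le Ce_{t+1}$, so $e_t\lesssim e_{t+1}+\eta_L/B$. Therefore
$$\mathbb EZ^2\lesssim e_1+b_1/B\lesssim\delta_L^4+\eta_L/B .$$
The average of $\lfloor n/((h+1)B)\rfloor$ independent rounds has variance
$$\lesssim(B\delta_L^4+\eta_L)/n\lesssim n^{-1-c}.$$
All terms run in parallel on the same stream. By the triangle inequality, their total error is $o(n^{-1/2})$ in $L^2$.

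*6. Implementation in finite memory.* Truncate (15) after $\lceil\log^2n\rceil$ terms, and give each backward step $B$ trajectories. With probability $1-O(n^{-2})$, the following hold in all steps:

- Every selected cell receives enough visits, since $B/K_l\ge n^c$.
- Only $O(M')$ cells are selected.
- All responses are polynomially bounded.
- All truncation errors are smaller than any fixed power of $1/n$.

The first two follow from Chernoff bounds, and the last two from Markov's inequality.

On this event, each of the $h$ steps amplifies errors by at most a polynomial factor. Arithmetic with $O(\log n)$ bits per number therefore reproduces the ideal output to within $n^{-2}$. We clip the final output to a fixed interval containing $\psi(\mathcal B_r)$, so the exceptional events here and in step 2 add $o(1/n)$ to the risk.

Each selected cell needs its index, counters, and a constant number of partial sums and products. The total memory is $\lesssim n^{\mu'}+n^{2\varepsilon}$, which is eventually below $n^\mu$. The scaled risk is at most $\Sigma_1+O(r)+o(1)$, which proves the theorem. ∎
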